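\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\dun}{\mathop{\bigcup\nolimits^{\uparrow}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\Rep}{\mathit{Rep}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Representation of Continuous Domains
in Formal Concept Analysis}
\author{Claude}
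\date{Autonomous unpublished manuscript}

\begin{abstract}
Formal Concept Analysis describes order structures by means of objects and
attributes. Wang, Guo and Li showed that attribute continuous formal contexts,
which carry a selection $\cF$ of finite sets of attributes, represent exactly
the nonempty continuous domains. They also showed that these contexts, with
$\cF$-morphisms, form a category equivalent to that of nonempty continuous
domains and Scott-continuous functions. In this paper, a short self-contained
proof of both statements is given. The main observation is that the four axioms
for an $\cF$-morphism say only that its rows are continuous formal concepts and
satisfy one equation. The correspondence with Scott-continuous functions then
becomes restriction to a basis, and the category laws follow from it. One of
the four axioms is taken in the form in which the original proof uses it. As
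printed in the original preprint, that axiom does not define a category; for the
printed form we prove the equivalence on the contexts whose identity relations
satisfy it.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) attaches a complete lattice to each incidence
relation between objects and attributes, and every complete lattice arises in
this way up to isomorphism~\cite{GW}. Domain theory has a similar tradition of
concrete presentations. It includes Scott's information systems~\cite{Scott}
and, for general continuous domains, abstract bases~\cite{AJ} and the
information systems of Vickers~\cite{Vickers} and of Spreen, Xu and
Mao~\cite{SXM}.

Zhang and Shen~\cite{ZS} connected the two subjects by describing algebraic
lattices through approximable concepts. Hitzler, Kr\"otzsch and
Zhang~\cite{HKZ} treated the corresponding category, and Huang, Li and
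Guo~\cite{HLG} passed to algebraic domains. For the continuous case, Wang, Guo
and Li~\cite{WGL} introduced attribute continuous formal contexts. Their main
result, \cite[Theorems 3.15 and 4.12]{WGL}, is that the continuous formal
concepts of such a context form a continuous domain, and that this construction
is an equivalence with the category of nonempty continuous domains.

We know of two ways of proving results of this kind. The first translates
objects and morphisms into abstract bases and approximable relations, as
in~\cite{SXM}, and then invokes the equivalence of these with continuous
domains~\cite[Theorem 2.2.28]{AJ}. It needs both the translation and a theorem
of the same depth as the one being proved. The second is direct. It is followed
in~\cite{WGL}, in the companion paper~\cite{WLG} on closure spaces, and by Wu
and Xu~\cite{WX} for CF-approximation spaces. In~\cite{WGL}, most of its length
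is spent on morphisms. A fifth axiom is derived by merging finitely many
witnesses, rows and images are shown to be concepts by separate arguments, and
the axioms are verified for the relation attached to a function. The category
laws, which are left as routine, and functoriality come after that.

The aim of this paper is to give a direct proof without these steps. It rests on
the known decomposition of a concept $Q$ as a directed union of basic concepts,
\[
  Q=\dun\set{\ce F}{F\in\cF,\ F\subseteq Q},
\]
and on three observations.
\begin{enumerate}
\item[(1)] Two of the axioms for a morphism state that each row of the relation
is a concept. The other two are then the two inclusions of a single equation.
Thus nothing has to be derived from the axioms by merging witnesses.
\item[(2)] Every relation, whether a morphism or not, induces a map between the
full powersets that preserves directed unions. Applying this map to the
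decomposition gives one half of the correspondence with Scott-continuous
functions. Applying a Scott-continuous function to the same decomposition gives
the other half. No second directedness argument is needed.
\item[(3)] The correspondence turns composition of functions into composition
of relations. This one computation gives closure under composition, the
category laws and functoriality.
\end{enumerate}
The proof uses no earlier representation theorem, no round ideals and no
characterization of the way-below relation between concepts.

The theorem is not new, and neither are several of the ingredients. The
decomposition is \cite[Proposition 3.12]{WGL}, which we prove again, and the
context $\Rep(D)$ of a domain also comes from~\cite{WGL}. We identify the
concepts of $\Rep(D)$ as Wu and Xu do in their setting
\cite[Theorem 3.13]{WX}. So on objects our argument condenses known ones, and
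the main saving is on morphisms. The two properties in (1) occur as
consequences of the axioms in \cite[Propositions 4.3 and 4.4]{WGL} and, for
CF-approximable relations, in \cite[Proposition 5.3]{WX}. Our point is that
they restate the axioms and can replace them. The underlying ideas, that a
morphism is a relation absorbed by entailment and that a continuous function is
determined on a basis, are classical~\cite{AJ,Scott,Vickers}.

Three points in the formulation of~\cite{WGL} need care. Selected sets are
finite, as the abstract and introduction of that paper say, although its
Definition~3.2 omits the word. Domains must be nonempty, because selections
are. Finally, its axiom (AR3) is printed with $M'\subseteq F'$, but is used
with $M'\subseteq\ce{F'}$ in the proof of its Proposition~4.4. We adopt the
second form. With the first, some contexts have no identity morphism; we prove
the equivalence for that form too, on the contexts whose identity relations
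satisfy it.

The rest of the paper runs as follows. Section~2 fixes notation. Section~3
proves the representation theorem. Section~4 proves the categorical equivalence
and then compares the different forms of the axioms. Section~5 contains closing
remarks.

\section{Preliminaries}

\subsection{Domain theory}

Our terminology follows~\cite{AJ,GHK}. A subset of a poset is \emph{directed}
if it contains an upper bound of each of its finite subsets, the empty one
included. A \emph{dcpo} is a poset in which all directed subsets have suprema.
A map between dcpos is \emph{Scott-continuous} if it is monotone and preserves
directed suprema.

We write $M\sqsubseteq X$ when $M$ is a finite, possibly empty, subset of $X$.
The symbol $\dun$ denotes the union of a family of sets that is directed under
inclusion. We often use the fact that \emph{a finite subset of a directed union
lies in one member of the family}.

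In a dcpo $D$, the relation $x\ll y$ means that every directed set $S$ with
$y\leq\bigvee S$ has a member above $x$. It implies $x\leq y$, and
$u\leq x\ll y\leq v$ implies $u\ll v$. A subset $B$ is a \emph{basis} if, for
each $x\in D$, the set
\[
  j(x)=\set{b\in B}{b\ll x}
\]
is directed with supremum $x$. It is enough that $j(x)$ contain a directed set
with supremum $x$, since such a set is cofinal in $j(x)$ by the definition
of~$\ll$. A \emph{continuous domain} is a dcpo with a basis. The following fact
is standard.

\begin{lemma}\label{l:j}
Let $B$ be a basis of a dcpo $D$. Then $j:D\to\cP(B)$ is an order embedding,
and $j(\bigvee S)=\dun\set{j(s)}{s\in S}$ for every directed $S\subseteq D$.
In particular, the image of $j$ is closed under directed unions, and
\begin{equation}\label{e:j}
  j(x)=\dun\set{j(b)}{b\in j(x)}\qquad(x\in D).
\end{equation}
\end{lemma}

\begin{proof}
The map $j$ is monotone and $\bigvee j(x)=x$, so $j$ is an order embedding. The
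set $I=\dun\set{j(s)}{s\in S}$ is contained in $j(\bigvee S)$, is directed, and
has supremum $\bigvee S$. Hence each $b\in j(\bigvee S)$ is below a member of
$I$. As $I$ is a lower set of $B$, we get $b\in I$.
\end{proof}

\subsection{Formal concept analysis}

A \emph{formal context} $(P_o,P_a,\vDash)$ consists of a set $P_o$ of objects,
a set $P_a$ of attributes and a relation ${\vDash}\subseteq P_o\times P_a$. For
$A\subseteq P_o$ and $X\subseteq P_a$, put
\begin{align*}
  \alpha(A)&=\set{x\in P_a}{o\vDash x\text{ for all }o\in A},\\
  \omega(X)&=\set{o\in P_o}{o\vDash x\text{ for all }x\in X}.
\end{align*}
These maps form a Galois connection, so $c=\alpha\circ\omega$ is extensive,
monotone and idempotent on $\cP(P_a)$; see~\cite{GW}.

\section{Representation of continuous domains}

This section treats the objects of the equivalence. The definitions are those
of~\cite{WGL}.

\subsection{Continuous formal concepts}

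\begin{definition}
Let $(P_o,P_a,\vDash)$ be a formal context, let $\tau:\cP(P_a)\to\cP(P_a)$ be a
map, and write $\ce X=\tau(c(X))$. Then $\tau$ is a \emph{kernel attribute
operator} if, for all $X,Y\subseteq P_a$,
\begin{enumerate}
\item[\bf(A1)] $\ce X\subseteq c(X)$;
\item[\bf(A2)] $\tau(\ce X)=\ce X$;
\item[\bf(A3)] $X\subseteq Y$ implies $\ce X\subseteq\ce Y$.
\end{enumerate}
\end{definition}

If $X\subseteq\ce Y$, then $X\subseteq c(Y)$ by (A1), and so
$\ce X\subseteq\ce{c(Y)}=\ce Y$ by (A3). Thus
\begin{equation}\label{e:cut}
  X\subseteq\ce Y\ \Rightarrow\ \ce X\subseteq\ce Y.
\end{equation}

\begin{definition}\label{d:context}
An \emph{attribute continuous formal context} $\bP$ is a formal context together
with a kernel attribute operator $\tau$ and a nonempty family $\cF$ of nonempty
finite subsets of $P_a$ such that, for every $F\in\cF$,
\begin{enumerate}
\item[\bf(CA1)] $M\sqsubseteq\ce F\Rightarrow
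 (\exists G\in\cF)\,(G\subseteq\ce F,\ M\subseteq\ce G)$.
\end{enumerate}
A \emph{continuous formal concept} of $\bP$, or \emph{concept} for short, is a
set $Q\subseteq P_a$ such that
\begin{enumerate}
\item[\bf(CA2)] $M\sqsubseteq Q\Rightarrow
 (\exists F\in\cF)\ M\subseteq\ce F\subseteq Q$.
\end{enumerate}
The set of concepts, ordered by inclusion, is denoted by $\fB(\bP)$.
\end{definition}

The next lemma is the only place where directedness is derived from the axioms.
Its second statement resembles the definition of a state of an information
system~\cite{Scott,SXM}.

\begin{lemma}\label{l:concept}
Let $\bP$ be an attribute continuous formal context. For $Q\subseteq P_a$, the
following are equivalent.
\begin{enumerate}
\item[\rm(1)] $Q$ is a concept.
\item[\rm(2)] $Q$ satisfies the two conditions
 \begin{enumerate}
 \item[\bf(C1)] if $F\in\cF$ and $F\subseteq Q$, then $\ce F\subseteq Q$;
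 \item[\bf(C2)] if $M\sqsubseteq Q$, then $M\subseteq\ce F$ for some $F\in\cF$
 with $F\subseteq Q$.
 \end{enumerate}
\item[\rm(3)] $Q$ is the directed union
\begin{equation}\label{e:dec}
  Q=\dun\set{\ce F}{F\in\cF,\ F\subseteq Q}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) implies (2): Given $M\sqsubseteq Q$, choose $G\in\cF$ with
$M\subseteq\ce G\subseteq Q$. Then $\ce M\subseteq Q$ by \eqref{e:cut}, which
gives (C1) because members of $\cF$ are finite. Applying (CA1) to
$M\sqsubseteq\ce G$ gives (C2).

(2) implies (3): The equality follows from (C1) and from (C2) for singletons.
Directedness follows from \eqref{e:cut} and from (C2) for
$M=F_1\cup\dots\cup F_n$, where $n\geq0$ and the $F_i\in\cF$ lie in $Q$.

(3) implies (1): A finite subset of $Q$ lies in one member of the union.
\end{proof}

\subsection{Representation theorem}

Let $D$ be a nonempty continuous domain with a basis $B$. Write $\Rep(D)$ for
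the formal context $(D,B,\geq)$ equipped with
\[
  \tau(X)=\bigcup_{b\in X}j(b),\qquad
  \cF=\set{F\sqsubseteq B}{F\text{ has a greatest element}}.
\]

\begin{theorem}[Representation theorem]\label{t:rep}\leavevmode
\begin{enumerate}
\item[\rm(1)] For every attribute continuous formal context $\bP$, the poset
$\fB(\bP)$ is a nonempty continuous domain. Its directed suprema are unions,
and $\set{\ce F}{F\in\cF}$ is a basis.
\item[\rm(2)] For every nonempty continuous domain $D$ with a basis $B$, the
structure $\Rep(D)$ is an attribute continuous formal context, and $j$ is an
order isomorphism from $D$ onto $\fB(\Rep(D))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $F\in\cF$, the set $\ce F$ satisfies (CA2) with witness $F$. A directed
union of concepts satisfies (CA2), since each of its finite subsets lies in one
of them. So $\fB(\bP)$ is a nonempty dcpo whose directed suprema are unions.

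Let $Q$ be a concept and let $F\in\cF$ lie in $Q$. If $Q$ is contained in a
directed union of concepts $Q_i$, then $F\subseteq Q_i$ for some $i$, and
$\ce F\subseteq Q_i$ by (C1). Thus $\ce F\ll Q$, and \eqref{e:dec} shows that
the sets $\ce F$ form a basis.

(2) Each $c(X)$ is a lower set of $B$, which gives (A1). The map $\tau$
preserves unions, and by \eqref{e:j} it fixes each $j(b)$. Hence it is
idempotent and monotone, which gives (A2) and (A3). If $F\in\cF$ has greatest
element $m$, then $c(F)=\set{b\in B}{b\leq m}$, and so $\ce F=j(m)$. Therefore
\eqref{e:j} yields
\[
  M\sqsubseteq j(x)\ \Rightarrow\
  (\exists b\in j(x))\ M\subseteq\ce{\{b\}}\subseteq j(x).
\]
For $x=m$ this gives (CA1), and for arbitrary $x$ it shows that $j(x)$ is a
concept. Conversely, the image of $j$ contains every $\ce F$ and is closed under
directed unions, so it contains every concept by \eqref{e:dec}. The order
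embedding $j$ thus has image $\fB(\Rep(D))$.
\end{proof}

\section{The category of attribute continuous formal contexts}

We turn to morphisms. Throughout this section, $\bP$, $\bP'$ and $\bP''$ are
attribute continuous formal contexts, with selections $\cF$, $\cF'$ and
$\cF''$. The operator $\ce{\cdot}$ is taken in the context to which its
argument belongs.

\subsection{$\cF$-morphisms}

A relation $\bH\subseteq\cF\times P'_a$ is determined by its \emph{rows}
$\bH[F]=\set{x'}{(F,x')\in\bH}$. The notation $F\bH X'$ of~\cite{WGL} means
$X'\subseteq\bH[F]$.

\begin{definition}\label{d:mor}
A relation $\bH\subseteq\cF\times P'_a$ is an \emph{$\cF$-morphism} from $\bP$
to $\bP'$ if the following hold for every $F\in\cF$.
\begin{enumerate}
\item[\bf(AR1)] If $F'\in\cF'$ and $F'\subseteq\bH[F]$, then
$\ce{F'}\subseteq\bH[F]$.
\item[\bf(AR2)] If $G\in\cF$ and $G\subseteq\ce F$, then
$\bH[G]\subseteq\bH[F]$.
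\item[\bf(AR3)] If $M'\sqsubseteq\bH[F]$, then $M'\subseteq\ce{F'}$ for some
$F'\in\cF'$ with $F'\subseteq\bH[F]$.
\item[\bf(AR4)] If $x'\in\bH[F]$, then there are $G\in\cF$ and $G'\in\cF'$ with
$G\subseteq\ce F$, $G'\subseteq\bH[G]$ and $x'\in\ce{G'}$.
\end{enumerate}
\end{definition}

For an arbitrary relation $\bH\subseteq\cF\times P'_a$, define
$\bH^*:\cP(P_a)\to\cP(P'_a)$ by
\[
  \bH^*(X)=\bigcup\set{\bH[G]}{G\in\cF,\ G\subseteq X}.
\]
This map is monotone, and it preserves directed unions because each $G$ is
finite.

\begin{proposition}\label{p:rows}
A relation $\bH\subseteq\cF\times P'_a$ is an $\cF$-morphism if and only if
\begin{equation}\label{e:rows}
  \bH^*(\ce F)=\bH[F]\in\fB(\bP')\qquad\text{for all }F\in\cF.
\end{equation}
\end{proposition}

\begin{proof}
Conditions (AR1) and (AR3) are (C1) and (C2) for the set $\bH[F]$, so together
they say that every row is a concept. Assume this. By \eqref{e:dec} for the
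concept $\bH[G]$, the existence of $G'$ in (AR4) means just that
$x'\in\bH[G]$. Hence (AR4) says that $\bH[F]\subseteq\bH^*(\ce F)$, while (AR2)
is the opposite inclusion.
\end{proof}

For a function $\phi:\fB(\bP)\to\fB(\bP')$, let $\bH_\phi$ be the relation whose
rows are the values of $\phi$ on the basis:
\[
  \bH_\phi[F]=\phi(\ce F)\qquad(F\in\cF).
\]

\begin{theorem}\label{t:hom}
The assignment $\phi\mapsto\bH_\phi$ is a bijection from the Scott-continuous
functions $\fB(\bP)\to\fB(\bP')$ onto the $\cF$-morphisms $\bP\to\bP'$. Its
inverse sends $\bH$ to the restriction of $\bH^*$ to $\fB(\bP)$.
\end{theorem}

\begin{proof}
Let $\phi$ be Scott-continuous. Applying $\phi$ to \eqref{e:dec} gives
\begin{equation}\label{e:ext}
  \phi(Q)=\bH_\phi^*(Q)\qquad(Q\in\fB(\bP)).
\end{equation}
So $\bH_\phi$ determines $\phi$. The case $Q=\ce F$ is \eqref{e:rows}, so
$\bH_\phi$ is an $\cF$-morphism.

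Let $\bH$ be an $\cF$-morphism. Applying $\bH^*$ to \eqref{e:dec} shows that
$\bH^*(Q)$ is a directed union of sets $\bH^*(\ce F)$, which are concepts by
\eqref{e:rows}. Thus $\bH^*$ restricts to a Scott-continuous function
$\phi:\fB(\bP)\to\fB(\bP')$, and \eqref{e:rows} says that $\bH_\phi=\bH$.
\end{proof}

\subsection{Categorical equivalence}

Let $\bH:\bP\to\bP'$ and $\bH':\bP'\to\bP''$ be $\cF$-morphisms. As
in~\cite{WGL}, their composite relates $F$ to $x''$ when $(F',x'')\in\bH'$ for
some $F'\in\cF'$ with $F'\subseteq\bH[F]$. The \emph{identity relation}
$\bI$ of $\bP$ relates $F$ to the members of $\ce F$. In terms of rows,
\[
  (\bH'\circ\bH)[F]=(\bH')^*(\bH[F]),\qquad \bI[F]=\ce F.
\]
Let $\mathbf{CD}$ be the category of nonempty continuous domains and
Scott-continuous functions. Recall that a functor is an equivalence if it is
bijective on each hom-set and every object of its codomain is isomorphic to one
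of its values~\cite[Section IV.4]{MacLane}.

\begin{theorem}\label{t:main}
Attribute continuous formal contexts and $\cF$-morphisms, in the sense of
Definitions~\ref{d:context} and~\ref{d:mor}, form a category $\mathbf{ACC}$.
The assignments $\bP\mapsto\fB(\bP)$ and $\bH\mapsto\bH^*|_{\fB(\bP)}$ define
an equivalence from $\mathbf{ACC}$ to the category $\mathbf{CD}$ of nonempty
continuous domains.
\end{theorem}

\begin{proof}
By definition, $\bI=\bH_{\mathrm{id}}$. For Scott-continuous functions
$\phi:\fB(\bP)\to\fB(\bP')$ and $\psi:\fB(\bP')\to\fB(\bP'')$,
equation~\eqref{e:ext} gives
\[
  (\bH_\psi\circ\bH_\phi)[F]=\bH_\psi^*(\phi(\ce F))
  =\psi(\phi(\ce F))=\bH_{\psi\circ\phi}[F].
\]
So the bijections of Theorem~\ref{t:hom} preserve identities and composition.
It follows that $\cF$-morphisms are closed under composition and inherit the
unit and associative laws from functions, and that the inverse bijections form
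a functor. This functor is bijective on hom-sets, and it reaches every object
of $\mathbf{CD}$ up to isomorphism by Theorem~\ref{t:rep}(2).
\end{proof}

\begin{remark}
Let $D$ and $D'$ be nonempty continuous domains with chosen bases, and let $j$
and $j'$ be the isomorphisms of Theorem~\ref{t:rep}(2). Apply
Theorem~\ref{t:hom} to $\phi=j'\circ f\circ j^{-1}$. Scott-continuous functions
$f:D\to D'$ then correspond bijectively to $\cF$-morphisms
$\bH:\Rep(D)\to\Rep(D')$, through $\bH[F]=j'(f(\max F))$ and
$f(x)=\bigvee\bH^*(j(x))$. This is \cite[Theorem 4.8]{WGL}, which therefore
needs no separate proof.
\end{remark}

\subsection{Other forms of the axioms}

The proof of the equivalence is complete. This subsection only compares
Definition~\ref{d:mor} with the two descriptions of morphisms printed
in~\cite{WGL}. The relations attached to Scott-continuous functions in
\cite[Theorem 4.5]{WGL} are checked against (AR1), (AR2) and the following
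condition.
\begin{enumerate}
\item[\bf(AR5)] If $M'\sqsubseteq\bH[F]$, then there are $G\in\cF$ and
$G'\in\cF'$ with $G\subseteq\ce F$, $G'\subseteq\bH[G]$ and
$M'\subseteq\ce{G'}$.
\end{enumerate}

\begin{remark}
These three conditions describe exactly the morphisms of
Definition~\ref{d:mor}. Indeed, (AR5) contains (AR4), and with (AR2) it implies
(AR3). Conversely, by Theorem~\ref{t:hom} and \eqref{e:dec}, a row $\bH[F]$ of
an $\cF$-morphism is the directed union of the rows $\bH[G]$ with
$G\subseteq\ce F$. One of these contains $M'$, and (AR3) for that row
supplies~$G'$.
\end{remark}

In \cite[Definition 4.1]{WGL}, however, the third axiom is printed as follows.
\begin{enumerate}
\item[\bf(AR3$'$)] If $M'\sqsubseteq\bH[F]$, then
$M'\subseteq F'\subseteq\bH[F]$ for some $F'\in\cF'$.
\end{enumerate}
Call a relation \emph{strict} if it satisfies (AR1), (AR2), (AR3$'$) and (AR4).
Strict relations do not make the class of all contexts into a category.

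\begin{example}
Take one object having both of two attributes $a$ and $b$, let $\tau$ be the
identity, and let $\cF=\{\{a\}\}$. Then $\ce{\{a\}}=\{a,b\}$, and (CA1) holds.
Suppose that $\bH$ is a strict relation from this context to itself. Its only
row contains $a$, by (AR3$'$) for $M'=\emptyset$, and hence contains $b$, by
(AR1). Now (AR3$'$) fails for $M'=\{b\}$. So there is no such relation.
\end{example}

Call $\bP$ \emph{saturated} if its identity relation satisfies (AR3$'$), that
is, if for all $F\in\cF$ and $M\sqsubseteq\ce F$ there is $G\in\cF$ with
$M\subseteq G\subseteq\ce F$. This restriction is forced if $\bI$ is to be
strict, and no other is needed.

\begin{proposition}
If $\bP'$ is saturated, then the strict relations from $\bP$ to $\bP'$ are
exactly the $\cF$-morphisms. Saturated contexts and strict relations form a
category equivalent to $\mathbf{CD}$.
\end{proposition}

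\begin{proof}
Let $\bH$ be strict and $M'\sqsubseteq\bH[F]$. By (AR4) and (AR2), each
$x'\in M'$ lies in $\ce{G'_{x'}}$ for some $G'_{x'}\in\cF'$ contained in
$\bH[F]$. By (AR3$'$), some $F'\in\cF'$ with $F'\subseteq\bH[F]$ contains all
the sets $G'_{x'}$. Then $M'\subseteq\ce{F'}$ by (A3), so (AR3) holds.

Conversely, let $\bH$ be an $\cF$-morphism and $M'\sqsubseteq\bH[F]$. The row
is a concept, so $M'\subseteq\ce{G'}\subseteq\bH[F]$ for some $G'\in\cF'$.
Saturation gives $F'\in\cF'$ with $M'\subseteq F'\subseteq\ce{G'}$, so
(AR3$'$) holds.

Finally, $\Rep(D)$ is saturated. A set $M\sqsubseteq\ce F=j(\max F)$ has an
upper bound $b$ in this directed set, and we may take $G=M\cup\{b\}$. So the
functor of Theorem~\ref{t:main} remains an equivalence on the full subcategory
of saturated contexts.
\end{proof}

\section{Conclusions}

We have derived the equivalence between attribute continuous formal contexts
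and nonempty continuous domains from the decomposition \eqref{e:dec} and the
description \eqref{e:rows} of morphisms. The conditions for particular
subclasses of domains in \cite[Section 3.3]{WGL} are separate results, and we
have not treated them.

Lemma~\ref{l:concept}, Theorem~\ref{t:rep}(1) and Theorem~\ref{t:hom} use the
incidence relation and the operator $\tau$ only through \eqref{e:cut} and
(CA1). They therefore hold for any operator on a powerset, with a nonempty
selection of finite sets, that has these two properties. The upper
approximation operator of a CF-approximation space~\cite{WX} with a nonempty
selection is one example. It would be interesting to see whether describing
morphisms by their rows also shortens the representation theorems for L-domains
and FS-domains.

\end{document}
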